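# Nearly Tight Lower Bounds for Exact Learning of Constant Depth μ-Perceptron Networks with Unit Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of random examples needed to exactly learn μ-perceptron networks with weights in $\{-1,0,+1\}$ under product distributions. We fix the depth $d$ and assume that every node takes each value with probability at least a fixed $\epsilon\le 1/4$. Any learner then needs $\Omega(n^{(d+1)/2})$ examples, even under the uniform distribution, and $\tilde O(n^{(d+1)/2})$ suffice when running time is unrestricted. For $d\ge2$, any learner making polynomially many statistical queries needs tolerance $O(n^{-(d+1)/2}\log n)$, and a new polynomial time algorithm works with tolerance of order $n^{-(d+1)/2}$. Finally, $n^{d/2+O(1)}$ examples suffice in polynomial time. Hence the coefficient of $d$ in the $\tilde O(n^{4d+10})$ sample bound of Marchand and Hadjifaradji can be lowered from $4$ to $1/2$, and no further.

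## 1 INTRODUCTION

A μ-perceptron network is a tree of threshold units in which no input variable is used twice. These networks can be learned with the help of membership queries [2, 7], and some subclasses can be PAC learned from uniform examples alone [6]. Marchand and Hadjifaradji [11] gave a statistical algorithm that recovers the target *exactly* from random examples, provided that the weights are in $\{-1,0,+1\}$, the depth $d$ is constant and the inputs are independent. If every node takes each value with probability at least a constant $\epsilon$, their sample size is of order $n^{4d+10}\log n$. We ask how far this can be improved. For fixed $d$ and $\epsilon\le1/4$, we prove the following.

| Resource | Necessary | Sufficient |
|---|---|---|
| Examples, unrestricted time | $\Omega(n^{(d+1)/2})$ | $\tilde O(n^{(d+1)/2})$ |
| Inverse tolerance of polynomially many statistical queries, $d\ge2$ | $\Omega(n^{(d+1)/2}/\log n)$ | $O(n^{(d+1)/2})$ |
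| Examples, polynomial time | $\Omega(n^{(d+1)/2})$ | $\tilde O(n^{\min\{d+1,\ d/2+20\}})$ |

The lower bounds hold under the uniform distribution. The upper bounds hold under an unknown product distribution, and the sample bounds allow classification noise of a known constant rate below $1/2$. The last row determines the coefficient of $d$ but leaves the additive constant open. We also show that statistics of the label and three inputs, such as the coinfluence of [11], cannot attain the second row.

Goldman, Kearns and Schapire [5] studied exact identification from random examples for formulas of logarithmic depth with gates of fixed fan-in. For a single binary perceptron, Baum and Lyuu [1] obtained a linear sample size by counting the hypotheses at each distance from the target (see also [8]). We know of no earlier matching bounds for networks of unknown connectivity and unbounded fan-in. We borrow the bottom-up use of meta variables from [11, 14] and the use of strong unimodality from [11]. Our query lower bound follows the hypercontractive method of Feldman, Perkins and Vempala [4], also used by Dudeja and Hsu [3]. The main new ingredients are the hard networks, a test that peels the non-siblings away from a candidate set, and a count of the networks near a given one.

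## 2 DEFINITIONS

A *network* on $x_1,\dots,x_n\in\{0,1\}$, $n\ge2$, is a rooted tree whose leaves are distinct variables and whose other nodes are perceptrons with weights $\pm1$. A perceptron outputs 1 when the weighted sum of its children exceeds its threshold. Variables outside the tree have weight 0 and are *irrelevant*. The *depth* of a variable is its number of ancestors, and the depth of the network is the largest of these. A perceptron is *bottom level* if all its children are variables. We write $X_U=\sum_{j\in U}x_j$.

A bit is *$\epsilon$-balanced* if it takes each value with probability at least $\epsilon$. For $1\le d\le n$ and $0<\epsilon\le1/4$, let $\mathcal N(n,d,\epsilon)$ be the set of pairs $(f,D)$ in which $f$ is a network of depth at most $d$, $D$ is a product distribution, and all variables and perceptrons are $\epsilon$-balanced. Thus $\epsilon$ is a lower bound on the parameter $\epsilon_s$ of [11].

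A learner is given $n,d,\epsilon,\delta$. It *exactly learns* the class if, with probability at least $1-\delta$, its hypothesis agrees with $f$ everywhere. Under noise of rate $\eta<1/2$, labels are flipped independently with probability $\eta$. A *statistical query* of tolerance $\tau$ [9] is a function $\phi$ with values in $[-1,1]$. It may be answered by any number within $\tau$ of $E\,\phi(x,f(x))$.

We keep networks in the normal form of [11], which preserves balance and does not increase depth:

* Negative weights occur only at variables.
* A perceptron has $v\ge2$ children, which are literals or perceptrons. It outputs 1 when their sum exceeds $\theta\in\{0,\dots,v-1\}$. It is an OR if $\theta=0$ and an AND if $\theta=v-1$.
* No OR is a child of an OR, and no AND is a child of an AND.

Complementing the variables of negative weight gives the *positive form*. The *influence* of $x_i$ is $\mathrm{Infl}(x_i)=\Pr(f=1\mid x_i=1)-\Pr(f=1\mid x_i=0)$. We set
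$$M=\frac{\sqrt{n/d}}{\epsilon},\qquad \lambda=(6M)^{-d},\qquad L=\ln(2/\lambda).$$

The letters $a,a_0,a_1$ denote positive absolute constants. The letters $c,c_1,c_2,\dots$ denote numbers in $(0,1/2]$ of the form $a\epsilon^{a'}$, and $C$ denotes the reciprocal of such a number. Unsubscripted constants may change from line to line.

We use two standard estimates. If $S$ is a sum of $u\ge1$ independent $\epsilon$-balanced bits, then
$$\Pr(S=t)\le\min\{1-\epsilon,\ C/\sqrt u\}.\tag{1}$$
The first bound follows by conditioning on all bits but one, and the second by Fourier inversion.

Next, let $\Phi$ be a sum of $r$ terms in $[-1,1]$ that are independent and centered, possibly conditionally on other variables. Then every event $B$ of positive probability satisfies
$$E\big[\,|\Phi|\ \big|\ B\big]\le\sqrt{2r\ln(2/\Pr B)}.\tag{2}$$
Indeed, Jensen's inequality and Hoeffding's lemma give $\exp(sE[|\Phi|\mid B])\le2e^{s^2r/2}/\Pr B$ for all $s>0$. This is the argument behind the level-1 inequality [13].

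## 3 THE LOWER BOUNDS

In this section $D$ is uniform and $n\ge a_0d\ln(1/\epsilon)$, with $a_0$ large.

The hard networks consist of a *core* followed by a chain of $d-1$ *stages*. The core has one or two majority gates on a total of $N\in[n/4,n/2]$ variables. Each stage is a perceptron with $v=\lfloor n/(2d)\rfloor$ fresh variables. It also receives the output of the previous stage or, for the first stage, the outputs of the core. Let $Y$ be the sum of $v$ uniform bits. The threshold $\theta$ of every stage is the largest integer with $\Pr(Y>\theta)\ge\epsilon$.

**Lemma 1** *Every stage is $\epsilon$-balanced. Moreover, $\Pr(Y=\theta)$ and $\Pr(Y=\theta-1)$ are positive and at most*
$$\beta=a_1\sqrt{\ln(1/\epsilon)}\,/M .$$

**Proof:** Put $p_k=\Pr(Y=k)$. By the choice of $\theta$, we have $\Pr(Y\ge\theta+2)<\epsilon$. A stage outputs 1 if $Y>\theta$. It outputs 0 if $Y\le\theta-2$, which has probability at least $1-\epsilon-3\max_kp_k\ge1/4$. This proves balance and gives $2\le\theta<v$.

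Let $\ell=\ln(1/\epsilon)$ and $J=\lceil\sqrt{v/\ell}\rceil$. Hoeffding's inequality gives $\theta+1\le v/2+\sqrt{v\ell/2}$. Hence, for $k\le\theta+J$,
$$\frac{p_{k+1}}{p_k}=1-\frac{2k+1-v}{k+1}\ge1-12\sqrt{\ell/v}.$$
So each of $p_{\theta+2},\dots,p_{\theta+J+1}$ is at least $a\max(p_{\theta-1},p_\theta)$. These $J$ numbers sum to less than $\epsilon$, which gives the bound. □

**Theorem 1** *A learner that exactly learns $\mathcal N(n,d,\epsilon)$ with probability at least $1/2$, under noise of rate $\eta\ge0$, needs at least*
$$\frac{n}{16(1-2\eta)^2\beta^{\,d-1}}$$
*examples. For fixed $d$ and $\epsilon$ this is $\Omega(n^{(d+1)/2})$.*

**Proof:** Let the core be one majority gate with $N$ odd and uniformly random signs $w\in\{\pm1\}^N$. Distinct sign vectors give distinct targets. A label depends on $w$ only if the fresh variables of every stage sum to $\theta$. This has probability at most $\beta^{d-1}$. In that event the label carries at most $1-H(\eta)\le(1-2\eta)^2$ bits about $w$, where $H$ is the binary entropy.

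The examples are independent given $w$, so $m$ of them carry at most $m(1-2\eta)^2\beta^{d-1}$ bits. Fano's inequality requires at least $N/2-1\ge n/16$ bits. □

In particular, for fixed $\epsilon$, no polynomial sample size suffices once the permitted depth tends to infinity.

For statistical queries we hide the connectivity instead of the signs. Let $d\ge2$ and let $N$ be even. Write the core variables as $z\in\{\pm1\}^N$. For $\pi\in\{\pm1\}^N$, let $f_\pi$ have the two core gates
$$g_\pm=\mathbf 1\Big[\sum_lz_l\pm\sum_l\pi_lz_l>0\Big].$$
These are the majorities of the two parts of the partition defined by $\pi$. Call $\pi$ *odd* if $\prod_l\pi_l=-1$. Both parts then have odd size, and $(f_\pi,D)\in\mathcal N(n,d,\epsilon)$.

**Lemma 2** *Let $2\le K\le\sqrt n/8$. For every query $\phi$ there is a number $\phi_0$ such that*
$$|E\,\phi(x,f_\pi(x))-\phi_0|\le200K\beta^{\,d-1}/n$$
*for all but a fraction $4\cdot2^{-K}$ of the odd $\pi$.*

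**Proof:** Let $B$ be the event that the fresh variables sum to $\theta-1$ or $\theta$ in the first stage, and to $\theta$ in all the others. It is independent of $z$ and has probability at most $2\beta^{d-1}$. Outside $B$, the label does not depend on $\pi$. It therefore suffices to show that
$$\Psi(\pi)=E[\phi(x,f_\pi(x))\mid B]$$
is within $25K/N$ of a constant for the stated fraction of odd $\pi$.

Fix $x$. As a function of the $N$ products $\pi_lz_l$, the value $\phi(x,f_\pi(x))$ is symmetric, even and bounded by 1. Its Fourier expansion therefore has the form
$$\sum_{S\subseteq[N]}q_{|S|}(x)\,\pi^Sz^S,$$
with $q_b=0$ for odd $b$ and $\binom Nbq_b(x)^2\le1$. Hence $\hat\Psi(S)=E[q_{|S|}(x)z^S\mid B]$. The monomials $z^S$ are orthonormal given $B$, so Bessel's inequality yields
$$\sum_{|S|=b}\hat\Psi(S)^2\le\binom Nb^{-1}.$$

For odd $\pi$ we have $\pi^S=-\pi^{[N]\setminus S}$. Use this identity to remove all terms of degree above $N/2$. Since $N$ is even, no term of degree 1 appears. On odd $\pi$ we obtain
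$$\Psi=\Psi_0+\sum_{b=2}^{N/2}\Psi_b,$$
where $\Psi_0$ is constant and $\Psi_b$ is homogeneous of degree $b$. With norms taken over all $\pi$, we have $\|\Psi_b\|_2\le2\binom Nb^{-1/2}\le2(b/N)^{b/2}$.

The hypercontractive inequality [13] states that $\|p\|_K\le(K-1)^{b/2}\|p\|_2$ for polynomials $p$ of degree $b$ on the uniform cube. For $b\le\sqrt N$ we have $Kb/N\le1/4$, so
$$\Big\|\sum_{2\le b\le\sqrt N}\Psi_b\Big\|_K\le2\sum_{2\le b\le\sqrt N}(Kb/N)^{b/2}\le\frac{2K}N\sum_{b\ge2}b\,2^{2-b}=\frac{12K}N .$$
This part exceeds $24K/N$ in absolute value with probability at most $2^{-K}$.

The remaining terms have total second moment at most $4\sum_{b>\sqrt N}2^{-b}\le8\cdot2^{-\sqrt N}$. Their sum exceeds $K/N$ in absolute value with probability at most $2N^22^{-\sqrt N}\le2^{-K}$. Conditioning on $\pi$ being odd at most doubles both probabilities. □

**Theorem 2** *Let $d\ge2$ and $2\le K\le\sqrt n/8$. A learner that exactly learns $\mathcal N(n,d,\epsilon)$ with probability at least $1/2$, from queries of tolerance at least $200K\beta^{\,d-1}/n$, needs at least $2^{K-4}$ queries. For fixed $d$ and $\epsilon$, polynomially many queries therefore require tolerance $O(n^{-(d+1)/2}\log n)$.*

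**Proof:** The function $f_\pi$ determines both $g_+\vee g_-$ and $g_+\wedge g_-$, and hence $g_++g_-$. This sum is symmetric in two core variables exactly when they lie in the same part. So $f_\pi$ determines $\pi$ up to sign.

Choose an odd $\pi$ at random, and answer each query $\phi$ by $\phi_0$ whenever this is legal. Fix the learner's coins and consider the run in which all $q$ answers have this form. By lemma 2, it is the actual run except with probability $4q2^{-K}$. Its output is correct for at most two of the $2^{N-1}$ odd $\pi$. Thus $4q2^{-K}+2^{2-N}\ge1/2$. □

Tests on three inputs lose a further factor of $\sqrt n$, however many of them are made.

**Proposition 1** *For fixed $d\ge2$ and large $n$, there are two distinct targets in $\mathcal N(n,d,1/4)$, under the uniform distribution, whose joint laws of the label and any three inputs differ by $O(n^{-(d+2)/2})$.*

**Proof:** Take two different partitions into halves of equal odd size. Use stages with $v=\Theta(n)$ odd and $\theta=(v+1)/2$. Let $Y$ be the sum of the fresh variables of the first stage, and put
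$$e_\pm=\mathbf 1[Y=\theta-1]\pm\mathbf 1[Y=\theta],\qquad G_\pm=2g_\pm-1.$$
Up to a term that does not involve the core, the target equals
$$\tfrac14Q\,\big(e_+(G_++G_-)+e_-G_+G_-\big),$$
where $Q$ indicates that the fresh variables of every later stage sum to $\theta$. We have $EQ=O(n^{-(d-2)/2})$ and $Ee_+=O(n^{-1/2})$. The Fourier coefficients of $e_-$ of degrees 0 and 1 are $0$ and $O(n^{-3/2})$.

The functions $G_\pm$ are odd and symmetric, so their coefficients of degrees 1 and 3 are $O(n^{-1/2})$ and $O(n^{-3/2})$. A coefficient of the target of degree at most 3 depends on the partition only if it involves two or three core variables. In both cases it is $O(n^{-(d+2)/2})$. □

## 4 THE PIVOTAL DISTRIBUTION

We now prepare the matching upper bounds. Let $(f,D)\in\mathcal N(n,d,\epsilon)$ be in positive form.

A node is *pivotal for its parent* if its siblings sum to the parent's threshold. Let $P_i$ be the event that flipping $x_i$ changes $f$. It occurs when $x_i$ and all its ancestors below the root are pivotal for their parents, and its probability is $\mathrm{Infl}(x_i)$. For relevant $x_i$, let $D_i$ be $D$ conditioned on $P_i$. We write $\Pr_i$, $E_i$ and $\mathrm{Cov}_i$ accordingly. If $\psi$ does not depend on $x_i$, then
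$$E[f\psi\mid x_i=1]-E[f\psi\mid x_i=0]=\mathrm{Infl}(x_i)\,E_i\psi .\tag{3}$$

The *side nodes* of $x_i$ are the siblings of $x_i$ and of its ancestors. Under $D_i$, the side nodes feeding each ancestor are conditioned on their sum, independently for different ancestors. Given the values of all side nodes, their subtrees are independent, and each is conditioned only on its output. A variable other than $x_i$ is *exposed* for $i$ if it is a side node, and *buried* for $i$ otherwise.

For two variables $x_i,x_j$, let $f^{st}$ be $f$ with $x_i=s$ and $x_j=t$. Put
$$\alpha_i=f^{10}-f^{00}+f^{11}-f^{01},\qquad \alpha_j=f^{01}-f^{00}+f^{11}-f^{10}.$$
Then $\alpha_i-\alpha_j=2(f^{10}-f^{01})$. For $k\in\{i,j\}$ and any $\varphi\ge0$ that depends on neither variable,
$$E[\mathbf 1_{P_k}\varphi]\le E[\alpha_k\varphi]\le E[\mathbf 1_{P_k}\varphi]/\epsilon .\tag{4}$$

**Lemma 3** *Let $g$ be a perceptron with $v$ children and threshold $\theta$, and let $S$ be the sum of all its children but one.*

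*1. $\Pr(S=\theta)\ge\epsilon/(4\sqrt v)$. Consequently, every relevant variable has influence at least $\lambda$.*

*2. If $g$ is not an OR, then $\theta\ge cv$ and $\Pr(S<\theta)\ge c$. If $g$ is not an AND, then $v-1-\theta\ge cv$ and $\Pr(S>\theta)\ge c$.*

**Proof:** Both $\Pr(S\ge\theta)$ and $\Pr(S\le\theta)$ are at least $\epsilon$, since $g$ is balanced. By Chebyshev's inequality, a mode of $S$ has probability at least $1/(4\sqrt v)$.

A sum of independent bits has a log-concave, or strongly unimodal, law [10]. Hence $\Pr(S=k)/\Pr(S\ge k)$ is nondecreasing in $k$, and $\Pr(S=k)/\Pr(S\le k)$ is nonincreasing. Compare $\theta$ with the mode, using the first ratio if $\theta$ is above the mode and the second otherwise. This bounds $\Pr(S=\theta)$ as claimed.

The fan-ins of the $k\le d$ ancestors of a variable sum to at most $2n$. Its influence is therefore at least $(\epsilon^2k/(32n))^{k/2}$. This decreases with $k$, and so is at least $\lambda$.

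Now suppose that $\theta\ge1$. If $\theta<\epsilon v/2$, Chebyshev's inequality gives $\epsilon\le\Pr(g=0)\le4/(\epsilon v)$. So $\theta\ge\epsilon^2v/4$ in every case. Changing a 1 to a 0 multiplies the probability of a configuration by at least $\epsilon$. Counting such changes gives
$$v\Pr(S=\theta-1)\ge\epsilon\,\theta\Pr(S=\theta).$$
Together with $\Pr(S\le\theta)\ge\epsilon$, this yields $\Pr(S<\theta)\ge c$. The last claim follows by complementation. □

**Lemma 4** *The following hold under $D_i$.*

*1. If an ancestor of $x_i$ is neither an AND nor an OR, then any two side nodes $s,s'$ feeding it satisfy $\Pr_i(s=1,s'=0)\ge c$.*

*2. A relevant buried variable is not pivotal for its parent with probability at least $c_1$.*

*3. Every set $U$ of relevant buried variables satisfies $E_i|X_U-E_iX_U|\ge c_2\sqrt{|U|}$.*

**Proof:** In part 1, the average of the probability over all ordered pairs is $\theta(v-1-\theta)/((v-1)(v-2))$, which is at least $c$ by lemma 3. Any ordered pair can be mapped to any other by permuting at most four side nodes. This changes probabilities by a factor of at most $\epsilon^{-4}$.

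For part 2, let $x_j$ lie below the side perceptron $s$, and let $w$ be the child of $s$ that equals or contains $x_j$. There is a value $b$ with $\Pr_i(s=b)\ge c$ such that $s$ is not an AND if $b=1$, and not an OR if $b=0$. This follows from the normal form when the parent of $s$ is an AND or an OR, and from part 1 otherwise.

Given $s=b$, lemma 3 shows that $w$ is not pivotal for $s$ with probability at least $c$. If $w=x_j$, we are done. Otherwise the subtree of $w$ has its original law in that event. By (1), $x_j$ is then not pivotal for its parent with probability at least $\epsilon$.

For part 3, split $U$ into pieces $W$, one for each side perceptron that contains members of $U$. Let $\sigma$ list the values of the side nodes, and put $Z_W=X_W-E_i[X_W\mid\sigma]$. We have two bounds on $E_i|Z_W|$.

* Take $j\in W$. When $x_j$ is not pivotal for its parent, it does not affect $\sigma$ and keeps its original law given the other variables. Hence $E_i|Z_W|\ge c_1\epsilon$.
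* By (1) and balance, $X_W$ takes each value with probability at most $q=C/\sqrt{|W|}$ given $\sigma$. Hence $E_i|Z_W|\ge1/(8q)-1/4$.

Together they give $E_i|Z_W|\ge c\sqrt{|W|}$.

The Marcinkiewicz–Zygmund inequality [12] states that $E|\sum Z_k|\ge aE(\sum Z_k^2)^{1/2}$ for independent centered variables. Applying it given $\sigma$, and then using Jensen's inequality, we get
$$2E_i|X_U-E_iX_U|\ge E_i\Big|\sum_WZ_W\Big|\ge a\Big(\sum_W(E_i|Z_W|)^2\Big)^{1/2}\ge c\sqrt{|U|}.\qquad\square$$

Let $A$ be a set of at least two relevant variables. We call $(A,\theta)$ a *block* in each of the following cases:

* $A$ consists of all the children of a perceptron with threshold $\theta$.
* The members of $A$ are children of one OR, and $\theta=0$.
* The members of $A$ are children of one AND, and $\theta=|A|-1$.

To *collapse* a block is to replace $A$ by the meta variable $\mathbf 1[X_A>\theta]$. The new variable is independent of the others. It is $\epsilon$-balanced, because its mean lies between that of the parent and that of a member of $A$. The normal form is preserved, so our lemmas continue to apply with the same $\lambda$.

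**Lemma 5** *If $(A,\theta)$ is a block, then $\Pr_i(X_{A\setminus i}\ne\theta)=0$ for all $i\in A$. Otherwise this probability is at least $c_3$ for some $i\in A$, and for every $i\in A$ if the members of $A$ are siblings.*

**Proof:** The first claim is immediate. If some $j\in A$ is buried for some $i\in A$, then part 2 of lemma 4 makes the probability at least $c_1\epsilon$. Otherwise the parent of each member is an ancestor of all the others, so they share a parent $g$. Fix any $i\in A$.

Suppose that $g$ is an AND or an OR, or that $A$ contains all its children. Then $X_{A\setminus i}$ is constant under $D_i$, and $(A,\theta)$ is a block exactly when $\theta$ is that constant.

In the remaining case, take $j\in A\setminus i$ and a child $s\notin A$ of $g$. Changing $(x_j,s)$ from $(1,0)$ to $(0,1)$ preserves $P_i$, changes $X_{A\setminus i}$, and multiplies probabilities by at least $\epsilon^2$. Part 1 of lemma 4 completes the proof. □

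## 5 THE STATISTICAL ALGORITHM

By (3) and lemma 5, tolerance $c\lambda$ suffices to recognize a block, and hence to learn with exponentially many queries. For fixed $d$ and $\epsilon$ this tolerance is of order $n^{-d/2}$. The difficulty exhibited by theorem 2 thus lies in finding a block. We start from a set that is too large and peel it. The sum of the true siblings is frozen under $D_i$, so only the other members can be correlated with the sum of the whole set.

**Lemma 6** *Let $A$ be the set of children of a bottom level perceptron, and let $i\in A$.*

*1. The statistic $T_{ij}=E[f^{01}-f^{10}]$ is zero for $j\in A\setminus i$. It is at least $c_1\lambda$ for every exposed $j\notin A$.*

*2. Let $U=(A\setminus i)\cup B$, where $B$ consists of relevant buried variables, and let*
$$\kappa_j=\max_t\ \mathrm{Cov}_i\big(x_j,\mathbf 1[X_U\ge t]\big).$$
*Then $\kappa_j=0$ on $A\setminus i$, and $\kappa_j\ge c_2/(4\sqrt n)$ for at least $c|B|/L$ members of $B$.*

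**Proof:** For siblings, $T_{ij}=0$ by symmetry. An exposed $x_j$ outside $A$ is a sibling of some ancestor $w$ of $x_i$. Fix all the other variables. If $w$ then depends on $x_i$, we have $f^{01}=f^{10}$. If it does not, $f^{01}-f^{10}$ is the indicator of $P_j$. Since $x_i$ is buried for $j$, lemma 4 gives $T_{ij}\ge c_1\Pr(P_j)\ge c_1\lambda$.

Under $D_i$, the variables of $A\setminus i$ have a constant sum and are independent of those in $B$. So $\kappa_j=0$ for each of them. For $\psi=\mathbf 1[X_U\ge E_iX_U]$, lemma 4 gives
$$\sum_{j\in B}\mathrm{Cov}_i(x_j,\psi)=\tfrac12E_i|X_B-E_iX_B|\ge\tfrac12c_2\sqrt{|B|}.$$
Let $W$ contain those $j\in B$ whose term is at least $c_2/(4\sqrt n)$. The other terms sum to at most $c_2\sqrt{|B|}/4$. Applying (2) to the event $P_i$, we obtain
$$\tfrac14c_2\sqrt{|B|}\le\mathrm{Cov}_i(X_W,\psi)\le E_i|X_W-EX_W|\le\sqrt{2|W|L}.\qquad\square$$

**Algorithm LearnByPeeling**

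1. Estimate all influences to within $\lambda/3$. Discard the irrelevant variables and pass to the positive form.
2. While more than one variable remains:
   * (a) For each $i$, let $U_i$ contain those $j\ne i$ whose estimated $T_{ij}$ is below $c_1\lambda/2$.
   * (b) Repeat $\lceil CL\ln n\rceil$ times: for each $i$, remove from $U_i$ every $j$ whose estimated $\kappa_j$ is at least $c_2/(8\sqrt n)$.
   * (c) For each nonempty $U_i$ and each $\theta$, use lemma 5 to test whether $(U_i\cup\{i\},\theta)$ is a block.
   * (d) Select disjoint accepted blocks greedily, largest first, and collapse them.
3. Return the network computed by the remaining meta variable.

**Theorem 3** *LearnByPeeling exactly learns $\mathcal N(n,d,\epsilon)$ in time polynomial in $n$ and $1/\epsilon$, from statistical queries of tolerance $\tau=c\lambda/\sqrt n$. For fixed $d$ and $\epsilon$, this tolerance is of order $n^{-(d+1)/2}$, and the algorithm can be run on $\tilde O(n^{d+1})$ examples with noise of a known constant rate.*

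**Proof:** By (3) and lemma 3, queries of tolerance $\tau$ determine the required expectations under $D_i$ to within $C\tau/\lambda$. They determine influences and the $T_{ij}$ to within $C\tau$. This resolves all the gaps in lemmas 5 and 6.

Let $x_i$ be a child of a bottom level perceptron. After step (a), $U_i$ consists of its siblings and some buried variables. Each repetition of step (b) keeps the siblings and removes at least a fraction $c/L$ of the rest. So every bottom level perceptron is proposed and accepted, and only blocks are accepted.

Any block that meets the children of a bottom level perceptron is contained in them. Step (d) therefore collapses all bottom level perceptrons, and the loop runs at most $d$ times.

The queries form at most $CdL\ln n$ batches of size $O(n^3)$, with no adaptivity inside a batch. A noisy label $y$ satisfies $E[y\psi]=\eta E\psi+(1-2\eta)E[f\psi]$. Hence a fresh sample of size $\tilde O(\tau^{-2})$ answers each batch. □

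## 6 MATCHING THE SAMPLE LOWER BOUND

A union bound over all networks would exceed theorem 1 by a factor of about $\sqrt n$. We remove this factor by showing that few networks lie close to the target. Write $\mathrm{dist}(f,h)=\Pr(f\ne h)$.

**Lemma 7** *Let $(f,D)\in\mathcal N(n,d,\epsilon)$. Every other function $h$ with $(h,D)\in\mathcal N(n,d,\epsilon)$ satisfies $\mathrm{dist}(f,h)\ge c_4\lambda$. For $\Delta\ge c_4\lambda$, the number of such functions within distance $\Delta$ of $f$ is at most*
$$\exp\big(Cd^2(\Delta/\lambda)^2L\ln n\big).$$

**Proof:** Let $\mathrm{dist}(f,h)\le\Delta$. A *witness* is a function $\phi$ with values in $[-1,1]$ and $|E[(f-h)\phi]|\ge c_4\lambda$. We choose $c_4$ small enough for the three constructions below.

One witness forces $\mathrm{dist}(f,h)\ge c_4\lambda$. Suppose that $r$ witnesses are independent and centered, possibly conditionally. Add them with suitable signs and apply (2) to the event $f\ne h$. This gives
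$$r\le R:=C(\Delta/\lambda)^2L.$$

*Signs.* A variable is *mismatched* if its weight, in $\{-1,0,+1\}$, differs between $f$ and $h$. Then $x_i-Ex_i$ is a witness, so at most $R$ variables are mismatched. Complement variables in both networks so that $h$ is in positive form. Call a variable *regular* if it has weight $+1$ in both.

*Perceptrons.* As long as some bottom level perceptron of $f$ has only regular children and is a block of $h$, collapse it in both networks. The new variable is regular and the distance is unchanged. From now on, $f$ and $h$ denote the reduced networks.

Let $(A,\theta)$ be a remaining bottom level perceptron of $f$ with only regular children. Applying lemma 5 to $h$ gives an $i\in A$ for which
$$\phi=(x_i-Ex_i)\,\mathbf 1[X_{A\setminus i}\ne\theta]$$
satisfies $E[h\phi]\ge c\lambda$. We also have $E[f\phi]=0$. These witnesses are centered and use disjoint variables. Therefore $f$ has at most $2R$ bottom level perceptrons, and at most $2dR$ perceptrons in all.

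If no witness has appeared so far, both networks have been reduced to the same variable. This proves the first claim.

*Misplaced variables.* Take a maximal collection of $r$ disjoint pairs of regular variables that are siblings in $f$ but not in $h$. We show that $r\le CdR$. In this step, depths, parents, pivotal distributions and $\alpha_i,\alpha_j$ all refer to $h$.

Write each pair as $(i,j)$, with $x_i$ at least as deep as $x_j$. Retain at least $r/d$ pairs in which the depth of $x_i$ is the same. Keep each of these independently with probability $\gamma/2$, where $\gamma\le1/4$ will be chosen below. Discard a kept pair if more than $\gamma v$ siblings of $x_i$ belong to kept pairs, where $v$ is the fan-in of its parent. By Markov's inequality, some outcome leaves at least $\gamma r/(4d)$ pairs. Call their variables *marked*.

Fix a remaining pair. Let $g$ be the parent of $x_i$, with fan-in $v$ and threshold $\theta$. No marked variable is deeper than $x_i$. So every marked descendant of $g$ is a child of $g$, and $x_j$ is not below $g$.

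Let $Z$ be the sum of the $k\le\gamma v$ marked siblings of $x_i$. Let $Y$ be the sum of its other siblings, of which there are at least $v/4$. For a parameter $t$, the function
$$\psi=\mathbf 1\big[\,|Y+EZ-\theta|>t\sqrt k\,\big]$$
depends only on unmarked variables.

By (1) and lemma 3,
$$\Pr\nolimits_i(Z=z)=\frac{\Pr(Z=z)\Pr(Y=\theta-z)}{\Pr(Y+Z=\theta)}\le C\Pr(Z=z).$$
Chebyshev's inequality now gives $E_i\psi\le C/t^2$. Choose $t$ so that $E_i\psi\le c_1\epsilon^2/2$.

On the other hand, $E_j\psi\ge c_1$. For $k=0$ this is part 2 of lemma 4. For $k\ge1$, the event $P_j$ depends on the subtree of $g$ only through its output. That subtree therefore has density at most $1/\epsilon$ under $D_j$, and (1) gives
$$\Pr\nolimits_j(\psi=0)\le C(2t\sqrt k+1)/\sqrt v\le C(2t+1)\sqrt\gamma .$$
Choose $\gamma$ to make this at most $1/2$. Both $t$ and $1/\gamma$ are at most $C$.

Let $\Gamma$ be the larger value of $|E[(\alpha_i-\alpha_j)\varphi]|$ over $\varphi\in\{1,\psi\}$. By (4),
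$$\Pr(P_i)\le\Gamma+\Pr(P_j)/\epsilon,\qquad c_1\Pr(P_j)\le\Gamma+\tfrac12c_1\epsilon\Pr(P_i).$$
Substituting the first inequality into the second gives $\Gamma\ge c_1\lambda/4$.

Put $q_{10}=\Pr(x_i=1,x_j=0)$ and $q_{01}=\Pr(x_i=0,x_j=1)$. With the maximizing $\varphi$, set
$$\phi=\big(q_{01}\,x_i(1-x_j)-q_{10}\,(1-x_i)x_j\big)\varphi .$$
Then $|E[h\phi]|=q_{01}q_{10}\Gamma/2\ge c\lambda$. Also $E[f\phi]=0$, because $f$ is symmetric in $x_i$ and $x_j$. Given the unmarked variables, these witnesses are independent and centered. Hence $\gamma r/(4d)\le R$, as required.

*Counting.* Call a variable *exceptional* if it is mismatched, belongs to the maximal collection, or is by itself one of the two reduced networks. There are at most $CdR$ of these. By maximality, the unexceptional variables feeding one perceptron of $f$ all feed one perceptron of $h$. So at most $CdR$ perceptrons of $h$ have a variable as a child, and $h$ has at most $Cd^2R$ perceptrons.

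Given the original $f$, the following data determine the original $h$:

* the surviving perceptrons of $f$, which determine the meta variables;
* the parent and threshold of each perceptron of the reduced $h$;
* for each surviving perceptron of $f$, the perceptron of $h$ that receives its unexceptional variables;
* the name, weight and parent in $h$ of each exceptional variable.

This description has at most $Cd^2R\ln n$ bits. □

**Theorem 4** *With unrestricted running time, $\mathcal N(n,d,\epsilon)$ can be exactly learned under noise of rate $\eta$ from*
$$m=\frac{C\,(24M)^d}{(1-2\eta)^2}\Big(d\sqrt{nL}\,\ln n+\ln\frac1\delta\Big)$$
*examples. For fixed $d$, $\epsilon$ and $\eta$, this is $\tilde O(n^{(d+1)/2})$.*

**Proof:** There are at most $\exp(an\ln n)$ networks in normal form. Retain those of depth at most $d$ whose nodes are all $\epsilon/2$-balanced on the sample. Return one with the fewest errors.

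Since $m\ge C(n\ln n+\ln(1/\delta))$, with probability at least $1-\delta/2$ the target is retained and all retained networks are $\epsilon/4$-balanced under $D$.

Apply lemma 7 with $\epsilon/4$, so that $\lambda$ becomes $\lambda'=(24M)^{-d}$. Take the geometric mean of its exponent and $an\ln n$. This shows that the logarithm of the number of $\epsilon/4$-balanced functions within distance $\Delta$ is at most
$$Cd\,(\Delta/\lambda')\sqrt{nL}\,\ln n.$$

By the Chernoff bound, a function at distance $\Delta'$ makes no more errors than $f$ with probability at most
$$\big(1-\Delta'+2\Delta'\sqrt{\eta(1-\eta)}\big)^m\le e^{-m\Delta'(1-2\eta)^2/2}.$$
So the distances in $(\Delta/2,\Delta]$ contribute at most $e^{-m\Delta(1-2\eta)^2/8}$ to the probability of failure. No distance lies in $(0,c\lambda')$. Summing over $\Delta=2^kc\lambda'$ for $k\ge0$ gives at most $\delta/2$. □

## 7 THE EXPONENT $d/2$ IN POLYNOMIAL TIME

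By theorem 2, a polynomial time analysis that charges $\tau^{-2}$ examples for tolerance $\tau$ cannot go substantially below $n^{d+1}$. We do better by selecting the examples on which the upper levels are likely to be pivotal. In this section $d$ and $\epsilon$ are fixed, constants may depend on both, and $n$ is large.

A *family* is the set of all literals that are children of one perceptron. A *restriction* $\rho$ is an event that prescribes the sums of at most $d$ families. A *subrestriction* keeps a subset of these conditions. We call $(i,\rho)$ *good* if $x_i$ belongs to none of the families of $\rho$, each condition has probability at least $n^{-2}$, and
$$\Pr(\rho)\ge n^{-d/2-1},\qquad\Pr(P_i\mid\rho)\ge n^{-2}.$$

**Lemma 8** *Let $(i,\rho)$ be good, with $x_i$ positive, and let $\rho'$ range over the subrestrictions of $\rho$.*

*1. Let $x_j$ be a literal of another variable outside the families of $\rho$. Let $\varphi$ range over the monomials of degree at most 2 in the variables other than $x_i,x_j$. If $x_j$ is in the family of $x_i$, then all the values $E[(f^{10}-f^{01})\varphi\mid\rho']$ vanish. Otherwise one has absolute value at least $cn^{-8}$.*

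*2. Let $A$ be the family of $x_i$, with $|A|\ge2$. If $(A,\theta)$ is a block, then all the values $\Pr(P_i,\ X_{A\setminus i}\ne\theta\mid\rho')$ vanish. Otherwise one is at least $cn^{-2}$.*

**Proof:** The claims of vanishing are immediate.

Let $\rho^*$ keep only the families that feed ancestors of $x_i$ directly. The other families affect $P_i$ only through the outputs of at most $d$ side perceptrons. Under $\rho^*$, these outputs are balanced and independent of each other and of the other side nodes. Hence $\Pr(P_i\mid\rho^*)\ge\epsilon^dn^{-2}$. Given $\rho^*$ and $P_i$, the siblings of $x_i$ have the same law as under $D_i$. Lemma 5 now proves part 2.

For part 1, if the literal $x_j$ is irrelevant or has the wrong sign, then $\alpha_j\le0$. By (4), $\varphi=1$ and $\rho'=\rho$ suffice.

Otherwise, let $x_k$ be the deeper of the two variables, breaking ties arbitrarily, and let $x_l$ be the other. Let $g$ be the parent of $x_k$. Since $x_l$ is not below $g$, this perceptron has a parent $g'$. Obtain $\rho'$ from $\rho^*$ by dropping the family of $g'$, if it is present. Then $\Pr(P_i\mid\rho')\ge cn^{-4}$. Moreover, $\rho'$ involves no descendant of $g'$, because $x_i$ is either outside its subtree or at most two levels below it.

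If $\Pr(P_j\mid\rho')<\epsilon\Pr(P_i\mid\rho')/2$, then $\varphi=1$ again suffices by (4). We may therefore assume that $\Pr(P_l\mid\rho')\ge cn^{-4}$.

Let $S$ be the sum of the siblings of $x_k$, and let $\theta$ be the threshold of $g$. We claim that $\Pr(S\ne\theta\mid P_l,\rho')\ge c$. If $x_l$ is below $g'$, this is part 2 of lemma 4. If it is not, the conditioning affects the subtree of $g'$ only through its output. It then suffices to show that $\Pr(S\ne\theta,\ g'=b)\ge c$ for both values of $b$. By symmetry take $b=1$, and use lemma 3:

* If $g$ is not an AND, then $S>\theta$ with probability at least $c$. Given this, $g'=1$ with probability at least $\epsilon$.
* If $g$ is an AND, then $g'$ is not. The siblings of $g$ force $g'=1$ with probability at least $c$. Independently, $S\ne\theta$ with probability at least $\epsilon$.

This proves the claim. By (4),
$$E[\alpha_k(S-\theta)^2\mid\rho']=0,\qquad E[\alpha_l(S-\theta)^2\mid\rho']\ge cn^{-4}.\tag{5}$$

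Each sibling $s$ of $x_k$ is monotone, so the Efron–Stein inequality reads $\mathrm{Var}(s)\le\sum_r\mathrm{Cov}(x_r,s)$. Choose $x_r$ in the subtree of $s$ with $\mathrm{Cov}(x_r,s)\ge\mathrm{Var}(s)/n$. Then some affine function $\hat s$ of $x_r$, with coefficients at most $n$ in absolute value, satisfies $E[\hat s\mid s]=s$.

Write $(S-\theta)^2$ as a multilinear polynomial in the siblings, and replace each $s$ by $\hat s$. This preserves both expectations in (5), since $\alpha_k$ and $\alpha_l$ see these independent subtrees only through their outputs. The resulting polynomial has degree at most 2, and the absolute values of its coefficients sum to $O(n^4)$. One of its monomials has the required gap. □

**Lemma 9** *If $f$ has a perceptron, there is a path from the root to a bottom level perceptron with the following property. For each variable $x_i$ whose parent is on the path, there is a good pair $(i,\rho)$ in which $\rho$ uses only families of earlier perceptrons on the path. All the inequalities defining goodness hold with a factor $c\sqrt n$ to spare.*

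**Proof:** Always descend to the perceptron child with the fewest variables below it. If $b_1,b_2,\dots$ are the numbers of perceptron children met on the way, then $\prod_kb_k\le n$.

Consider a perceptron on the path with $v$ children, of which $b\ge1$ are perceptrons. If $b>v/2$, impose no condition. By lemma 3, the next node of the path is pivotal with probability at least $c/b$.

Otherwise, let $A$ be its family, and let $Y$ be the sum of its $b-1$ perceptron children off the path. Since $Y$ takes $b$ values, lemma 3 gives a $t$ with
$$\Pr(X_A=t)\Pr(Y=\theta-t)\ge c/(b\sqrt v).$$
Impose $X_A=t$. This condition has probability at least $c/(b\sqrt v)$. By (1) it has probability at most $C/\sqrt v$, so under it the next node is pivotal with probability at least $c/b$.

Let $\rho$ consist of the conditions above the parent of $x_i$. Each has probability at least $cn^{-3/2}$. Multiplying along the path gives $\Pr(\rho)\ge cn^{-(d-1)/2-1}$ and $\Pr(P_i\mid\rho)\ge cn^{-3/2}$. □

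**Algorithm LearnByRestricting**

1. Start with no known families, and repeat the following $d$ times. Form all restrictions from the known families. Select the pairs $(i,\rho)$, with $x_i$ outside the families of $\rho$, whose estimates satisfy the inequalities defining goodness with a factor 2 to spare. For each selected pair, read the sign of $x_i$ from its conditional influence and find its family by part 1 of lemma 8.
2. Test the known families by part 2 of lemma 8. If a block is found, collapse it and return to step 1.
3. Otherwise return the literal, possibly of a meta variable, whose influence is 1.

**Theorem 5** *For fixed $d$ and $\epsilon$ and a known constant noise rate, LearnByRestricting exactly learns $\mathcal N(n,d,\epsilon)$ in time $n^{O(d)}\log(2/\delta)$ from $\tilde O(n^{d/2+20})$ examples.*

**Proof:** Each pass considers $n^{O(d)}$ statistics. Use a fresh sample of size $O(n^{d/2+19}\log(n/\delta))$ for each pass. By Chernoff bounds, it distinguishes restrictions of probability below $n^{-d/2-1}$ from those above four times that value. For every restriction of probability at least $n^{-d/2-1}$, it also estimates the required conditional expectations to within $n^{-9}$.

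Thus every selected pair is good, every pair with a factor 4 to spare is selected, and the tests of lemma 8 are decided correctly. In particular, all families and blocks found are genuine.

By lemma 9 and induction, after $k$ repetitions in step 1 the nonempty families of the first $k$ perceptrons on its path are known. Step 2 therefore finds a block unless the network is already a single literal. There are fewer than $n$ collapses, and hence $O(n)$ passes. □
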